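# The VC Dimension of Product Units with Negative Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A product unit raises its inputs to adjustable powers and multiplies the results. For negative inputs, Durbin and Rumelhart proposed to keep the real part of this product. Theoretical studies have excluded this case because it introduces a cosine, which suggests an infinite Vapnik-Chervonenkis (VC) dimension. We show that the VC dimension is finite for every feedforward network, and we determine it for a single unit up to a sublinear error. The sign of a product unit with $n$ real inputs has VC dimension

$$\tfrac12\, n\log_2 n+n\log_2\log_2 n-\bigl(1-\tfrac12\log_2 e\bigr)n+o(n).$$

The same expression gives the number of random Boolean patterns the unit can store, for which simulations had suggested $3n$. Networks made of product units alone, which reduce to one unit on positive inputs, have VC dimension $O(W\log W)$ for $W$ weights. This order is attained with one hidden layer.

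## 1 Introduction

Two classical numbers describe how much a neuron can learn. The VC dimension is the largest number of inputs that it can classify in all possible ways. The capacity is the number of random patterns with random labels that it can store. For a threshold unit with $n$ inputs they are $n+1$ and about $2n$, respectively (Cover, 1965).

Durbin and Rumelhart (1989) introduced the product unit, whose weights are exponents. On positive inputs it classifies like a threshold unit applied to logarithms. Its reputation as a more powerful neuron rests largely on negative inputs, where the product is complex and its real part is used. From simulations, Durbin and Rumelhart estimated a capacity of about $3n$ for Boolean patterns (see also Leerink et al., 1995). Schmitt (2000, 2002) proved polynomial bounds on the VC dimension of product unit networks, but did not allow non-integral powers of negative numbers. His reason was that the real part contains a cosine, and a neuron with cosine activation has infinite VC dimension.

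Here we ask what the VC dimension of the excluded unit is. The cosine sees only the signs of the inputs, and this keeps the answer finite. Our main result is that the VC dimension and the capacity are both

$$n\log_2\bigl(\tfrac12\sqrt{en}\,\log_2 n\bigr)+o(n).$$

So the number of patterns stored per weight is unbounded. Moreover, the factor of two between the two quantities for threshold units disappears: for product units they agree in their first three terms. We also obtain upper and lower bounds for networks.

The closest earlier results concern periodic activation functions. Huang and Li (2025) give upper bounds, linear up to logarithmic factors, for sine networks on bounded integer inputs. For one unit on Boolean inputs, a bound $O(n\log n)$ follows from Goldberg and Jerrum (1995) after a change of parameters. We know of no earlier superlinear lower bound. Benedetti et al. (2025) study a periodic neuron with binary weights and Gaussian inputs, whose capacity is linear.

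Our leading term is familiar from coin weighing. The largest subset of $\{0,1\}^n$ with distinct subset sums has size $m=(\frac12+o(1))n\log_2 n$ (Erdős and Rényi, 1963; Lindström, 1965). Such sets satisfy $2^m\le (O(m))^{n/2}$, however, so they are too small to give our second term.

Section 2 defines the model and fixes notation. Section 3 proves the upper bounds. Section 4 contains the main work, a matching lower bound for random patterns, and its consequences for networks. Section 5 lists what remains open.

## 2 Product Units with Negative Inputs

For $x\in\mathbb R^n$, the real part of $x_1^{w_1}\cdots x_n^{w_n}$ is

$$P_w(x)=|x_1|^{w_1}\cdots|x_n|^{w_n}\cos\Bigl(\pi\sum_{j:\,x_j<0}w_j\Bigr).$$

This is the output of a *product unit* with weights $w\in\mathbb R^n$. As in Schmitt (2000), the output is $0$ if some $x_j$ is $0$. All networks are feedforward. Their output $y$ is converted to the label $\operatorname{sign}(y)$, which is $1$ for $y\ge0$ and $0$ otherwise. Unless stated otherwise, a network with one hidden layer has a linear output unit with bias.

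A *dichotomy* of a finite set is a labeling of its elements by $0$ and $1$. A function class *shatters* the set if it induces every dichotomy. Its *VC dimension* is the largest size of a shattered set. Its *capacity* is the largest $m$ for which it fits $m$ random points of $\{-1,1\}^n$ with random labels with probability at least $1/2$. Random points, labels and matrix entries are always independent and uniform.

We consider a single unit on real inputs, and a single unit with adjustable threshold on Boolean inputs:

$$\mathcal P_n=\{\operatorname{sign}(P_w)\}\ \text{ on }\mathbb R^n,\qquad \mathcal Q_n=\{\operatorname{sign}(v_0+v_1P_w)\}\ \text{ on }\{-1,1\}^n.$$

We encode $x\in\{-1,1\}^n$ by $a\in\{0,1\}^n$, where $a_j=(1-x_j)/2$. Then $P_{2w}(x)=\cos(2\pi\,a\cdot w)$, so we may regard $w$ as a point of the torus $\mathbb T^n=(\mathbb R/\mathbb Z)^n$. We write $|\cdot|$ for Euclidean length and $\|\cdot\|$ for Euclidean distance to the integer lattice. For random $a$ we have

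$$\bigl|\mathbb E_a\,e^{2\pi i\,a\cdot w}\bigr|=\prod_j|\cos\pi w_j|\le e^{-\|w\|^2}.\tag{1}$$

We will also use that a ball of radius $r$ in $\mathbb R^N$ has volume at most $(2\pi er^2/N)^{N/2}$.

From now on $\log$ has base 2. Put

$$M(n)=n\log\bigl(\tfrac12\sqrt{en}\,\log n\bigr),\qquad \eta=\frac{n(\log\log n)^3}{\log n}.$$

Then $\eta=o(n)$, and Stirling's formula gives

$$n\log M(n)-\tfrac12\log n!=M(n)+O(\eta).\tag{2}$$

In asymptotic statements $n$ is sufficiently large, and *with high probability* means with probability $1-o(1)$.

## 3 Upper Bounds

We begin by showing that negative inputs never make the VC dimension infinite. For one hidden layer, the bound of Schmitt (2000) even keeps its order of magnitude. The proof changes parameters in the manner of Bartlett and Williamson (1996).

**Theorem 1.** *Every network of product, linear, threshold and standard sigmoidal units has finite VC dimension on $\mathbb R^n$. A network with one hidden layer of $h$ product units and $W$ weights has VC dimension $O(h^2W^2)$ on $\mathbb R^n$.*

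*Proof.* With $c_j=\cos\pi w_j$ and $s_j=\sin\pi w_j$, the cosine in $P_w(x)$ is the real part of $\prod_{j:\,x_j<0}(c_j+is_j)$. We treat $c_j$ and $s_j$ as additional free parameters, which can only enlarge the function class. The network function is then definable in the real field with exponentiation. Every family definable in this structure has finite VC dimension (Laskowski, 1992; Wilkie, 1996; see Macintyre and Sontag, 1993).

For the second claim we use Theorem 8.14 of Anthony and Bartlett (1999), which builds on Karpinski and Macintyre (1997). It applies to a class with $d$ real parameters that is computed in $t$ steps, each an arithmetic operation, a comparison or an evaluation of $\exp$. If at most $q$ steps evaluate $\exp$, the VC dimension is $O(d^2(q+1)^2+d(q+1)t)$. We supply $\ln|x_j|$ for each $x_j\ne0$ as an additional input. Then $d\le 3W$, $q=h$ and $t=O(W)$. □

For a single unit we can count dichotomies much more precisely. They correspond to cells of a hyperplane arrangement on a torus (see Ehrenborg et al., 2009, for such arrangements). We use the standard device of counting cells by their lowest vertices.

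**Theorem 2.** *Each of $\mathcal P_n$ and $\mathcal Q_n$ induces at most $9(m+n)^{n+1}/\sqrt{n!}$ dichotomies on any $m$ points.*

*Proof.* Under $\mathcal P_n$, a point with a zero coordinate has a fixed label, and the label of any other point depends only on its signs. So it suffices to treat $\mathcal Q_n$. Append the $n$ unit vectors to the encoded points, and let $A$ be the resulting $0/1$ matrix with $N=m+n$ rows.

The two classes of a nonconstant induced dichotomy are given by $\|a\cdot w\|<\tau$ and $\|a\cdot w\|>\tau$, for some $w$ and some $0<\tau<1/2$. Choose one such $(w,\tau)$ for each dichotomy. The class of $a$ is determined by the parity of

$$\lfloor a\cdot w+\tau\rfloor-\lfloor a\cdot w-\tau\rfloor,$$

and this parity is invariant under translations of $(w,\tau)$ by $\mathbb Z^{n+1}$.

Let $H$ be the matrix with the $2N$ rows $(a,\pm1)$. It has rank $n+1$. Add a small generic constant to each of the corresponding linear forms, so that the floors at the chosen points do not change. The hyperplanes on which these forms take integer values make up a simple periodic arrangement with bounded cells. With respect to a generic linear function, each vertex is the lowest vertex of exactly one cell. Hence the number of cells modulo $\mathbb Z^{n+1}$ equals the number of vertices modulo $\mathbb Z^{n+1}$. This is $\sum_B|\det H_B|$, where $B$ ranges over the sets of $n+1$ rows. By the Cauchy-Schwarz inequality and the Cauchy-Binet formula,

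$$\Bigl(\sum_B|\det H_B|\Bigr)^2\le\binom{2N}{n+1}\det(H^{\top}H)\le\frac{(2N)^{n+1}}{(n+1)!}\,2^{n+1}N\det(A^{\top}A).$$

Write $A=ZR/2$, where $Z$ has the rows $(1,x)\in\{-1,1\}^{n+1}$, and $R$ consists of a row of ones above $-I$. Then $\det(R^{\top}R)=n+1$. The restriction of the quadratic form $Z^{\top}Z$ to the column space of $R$ has trace at most $N(n+1)$. The inequality of arithmetic and geometric means therefore gives

$$\det(A^{\top}A)\le4^{-n}(n+1)\bigl(N(n+1)/n\bigr)^n\le e(n+1)(N/4)^n.$$

So there are at most $2\sqrt e\,N^{n+1}/\sqrt{n!}$ cells. Each accounts for at most two complementary dichotomies. Adding the two constant dichotomies yields the claim. □

This bounds the VC dimension and the capacity at the same time.

**Corollary 3.** *There is a constant $C$ such that, on any $m\ge M(n)+C\eta$ points, each of $\mathcal P_n$ and $\mathcal Q_n$ induces at most a fraction $2^{-\eta}$ of all dichotomies.*

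*Proof.* The logarithm of the fraction is at most $(n+1)\log(m+n)-\frac12\log n!-m+4$. By (2), this is $O(\eta)$ at $m=M(n)$. For larger $m$ its derivative is at most $-1/2$. □

The sign of a product unit depends only on the signs of its inputs. Networks without summing units can thus be counted like threshold networks (Baum and Haussler, 1989).

**Corollary 4.** *A network of any depth that consists only of product units and has $W$ weights has VC dimension $O(W\log W)$ on $\mathbb R^n$.*

*Proof.* Fix $m$ points. Going through the units in topological order, record whether each unit is negative, zero or positive at each point. Given the earlier records, the record of a unit with fan-in $f$ is determined by two dichotomies induced by $\mathcal Q_f$. This leaves at most $(9(m+W)^{f+1})^2\le(3(m+W))^{4f}$ possibilities. Shattering therefore requires $2^m\le(3(m+W))^{4W}$. □

## 4 Lower Bounds

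Let the encoded patterns be the rows of a random $0/1$ matrix $A$. We must show that the set $\{Aw:w\in\mathbb T^n\}$ meets every product of half circles prescribed by a dichotomy. We first show that it meets a fraction $2^{-O(\eta)}$ of the translates of a slightly smaller cube. Then we use a few more columns to reach all the required cubes.

The following lemma lets us deal with half circles whose choice depends on the matrix. Let $I_+=[0,\frac12]$ and $I_-=[-\frac12,0]$, regarded as subsets of $\mathbb T$.

**Lemma 5.** *Let $w$ have any distribution on $\mathbb T^n$ under which some fixed $\lceil n/2\rceil$ coordinates are independent and uniform. Let $a_1,\dots,a_r\in\{0,1\}^n$ be random and independent of $w$, where $r\le2n$. For $\sigma\in\{+,-\}^r$ put*

$$p_\sigma=\Pr_w\bigl[a_i\cdot w\in I_{\sigma_i}\text{ for all }i\bigr].$$

*Then $\mathbb E\max_\sigma p_\sigma\le2^{-r+O(n/\log n)}$.*

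*Proof.* Let $q=\lfloor(\log n)/18\rfloor$, and take independent copies $w^1,\dots,w^q$ of $w$. Call this tuple *good* if $\|\sum_lk_lw^l\|\ge n^{1/4}$ for all nonzero $k\in\{-n,\dots,n\}^q$. Each of these sums has $\lceil n/2\rceil$ independent uniform coordinates. By the volume bound for balls, the tuple fails to be good with probability at most

$$(2n+1)^q(4\pi e/\sqrt n)^{n/4}\le n^{-n/9}\le2^{-qr}.$$

Selberg's majorant (Montgomery, 1994, Chapter 1) is a trigonometric polynomial $g$ of degree at most $n$ that dominates the indicator of $I_+$ and has mean $\frac12+\frac1{n+1}$. Since $g\ge0$, its coefficients have modulus at most 1. For a good tuple we expand $\prod_lg(\pm a\cdot w^l)$ and apply (1). For either sign this gives

$$\Pr_a\bigl[a\cdot w^l\in I_\pm\text{ for all }l\bigr]\le\Bigl(\frac12+\frac1{n+1}\Bigr)^q+(2n+1)^qe^{-\sqrt n}\le2^{1-q}.$$

Now $\mathbb E\sum_\sigma p_\sigma^q$ is the expectation, over tuples, of the $r$th power of the sum of these two probabilities. Hence

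$$\mathbb E\sum_\sigma p_\sigma^q\le2^{(2-q)r}+2^r2^{-qr}\le2^{2r+1-qr}.$$

Jensen's inequality yields $\mathbb E\max_\sigma p_\sigma\le2^{-r+(2r+1)/q}$. □

The next lemma is the central step. Its proof is a second moment argument that counts the same kind of objects as Theorem 2, namely lowest vertices. This is why the two bounds will agree in the linear term.

**Lemma 6.** *Let $m=\lfloor M(n)\rfloor$ and $\frac12-(\log n)^{-2}\le s\le\frac12$. For a random $A\in\{0,1\}^{m\times n}$, with high probability the set*

$$Y=\{b\in\mathbb T^m:\ Aw+b\in[0,s]^m\text{ for some }w\in\mathbb T^n\}$$

*has measure at least $2^{-O(\eta)}$.*

*Proof.* We define a counting function $X$ that vanishes outside $Y$ and compute its mean. Then we bound its second moment in three parts.

*The counting function.* Let $a_1,\dots,a_m$ be the rows of $A$, and let $\Delta=2^{-n}\sqrt{n!}$. Call a set $B$ of $n$ row indices *regular* if

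$$2^{-n^{2/3}}\Delta\le|\det A_B|\le2^{n^{2/3}}\Delta.$$

A random $\pm1$ matrix of order $n$ has absolute determinant $\sqrt{n!}\exp(O(\sqrt{n\ln n}))$ with high probability (Tao and Vu, 2006, Theorem 1.1 and the remark following it). Also, $2^n|\det A_B|$ is distributed as the absolute determinant of a random $\pm1$ matrix of order $n+1$. So, by Markov's inequality, with high probability at least half of all sets $B$ are regular. Moreover, with high probability the $\pm1$ matrix $(2A_{ij}-1)$ has operator norm $O(\sqrt m)$ (Vershynin, 2018, Theorem 4.4.5). Let $\mathcal E$ be the event that both properties hold.

Fix $c\in\mathbb R^n$ with rationally independent coordinates. For regular $B$ write $c=\sum_{i\in B}\lambda_ia_i$. No $\lambda_i$ is zero. Put $u_i^B=0$ if $\lambda_i>0$ and $u^B_i=s$ if $\lambda_i<0$, and define the face

$$F_B=\{u:\ u_i=u_i^B\text{ for }i\in B,\ \ 0<u_i<s\text{ for }i\notin B\}$$

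of the cube $[0,s]^m$. These faces have the following uniqueness property.

(U) For each $y\in\mathbb R^m$ there is at most one pair $(B,w)$, with $w\in\mathbb R^n$, such that $Aw+y\in F_B$ holds in $\mathbb R^m$.

Indeed, if also $Aw'+y\in[0,s]^m$, then every term of $c\cdot(w'-w)=\sum_{i\in B}\lambda_i\,a_i\cdot(w'-w)$ is nonnegative, and all terms vanish only for $w'=w$. So $w$ is the unique minimizer of a linear function on a polytope determined by $y$. The faces are disjoint, so $B$ is unique too.

Let $X(b)$ be the number of pairs $(B,w)$ with $B$ regular, $w\in\mathbb T^n$ and $Aw+b\in F_B$ modulo 1. The function $X$ vanishes outside $Y$ and is invariant under translation by $A\mathbb T^n$. A system $A_Bw=y$ has exactly $|\det A_B|$ solutions on the torus. Substituting $u=Aw+b$ therefore gives, for every nonnegative invariant function $G$,

$$\int_{\mathbb T^m}GX=\sum_{B\text{ regular}}|\det A_B|\int_{F_B}G(u)\,du.\tag{3}$$

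Put $\Lambda=\binom mn\Delta s^{m-n}$. By (2),

$$\log\Lambda=n\log m-\tfrac12\log n!-m+O(n/\log n)=O(\eta).$$

Taking $G=1$ in (3), we find that $2^{-O(\eta)}\le\int X\le2^{O(\eta)}$ on $\mathcal E$.

Now take $G=X$. We classify the pairs $(B',w)$ counted by $X(u)$ according to $w$. Let $L=\lceil\log^2n\rceil$ and $\rho=C_1\log\log n/\log n$, where the constant $C_1$ is chosen below. We call $w$

- *near* if $\mathbb E_a\|a\cdot w\|\le\rho$,
- *resonant* if it is not near and $\|kw\|\le\log n$ for some $k\in\{1,\dots,L\}$,
- *generic* otherwise.

These three sets do not depend on $A$.

*Near points.* For an integer $k\ge1$ we have $2\pi k\|x\|\ge|1-e^{2\pi ikx}|$. So (1) implies

$$\mathbb E_a\|a\cdot w\|\ge\frac{1-e^{-\|kw\|^2}}{2\pi k}.$$

If $\|w\|>1/4$, take $k=1$. If $0<\|w\|\le1/4$, take $k=\lfloor1/(2\|w\|)\rfloor$, for which $\|kw\|=k\|w\|\ge1/4$. It follows that a near point has a representative $w\in\mathbb R^n$ with $|w|=O(\rho)$.

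Write $a\cdot w=\frac12\sum_jw_j+\frac12\sum_j(2a_j-1)w_j$. The last sum has expected modulus at most $|w|$. Hence $\frac12\sum_jw_j$ lies within $O(\rho)$ of an integer $z_0$, and $|z_0|\le n$. On $\mathcal E$, the bound on the operator norm now gives

$$\sum_i(a_i\cdot w-z_0)^2=O(m\rho^2).$$

Suppose that $X(u)$ counts $(B',w)$, where $u\in[0,s]^m$. Then $Aw+u-z\in F_{B'}$ in $\mathbb R^m$ for some $z\in\mathbb Z^m$. By (U), the vector $z$ determines the pair. Since $|a_i\cdot w-z_i|\le1/2$, we have $|z_i-z_0|\le2|a_i\cdot w-z_0|$. Thus

$$\sum_i|z_i-z_0|\le\sum_i(z_i-z_0)^2\le\ell$$

for an integer $\ell=O(m\rho^2)$. The number of possible vectors $z$ is at most

$$(2n+1)\,2^\ell\binom{m+\ell}{\ell}\le2^{O(m\rho^2\log(1/\rho))}=2^{O(\eta)}.$$

So on $\mathcal E$ the near points contribute at most $2^{O(\eta)}\int X\le2^{O(\eta)}$ to $\int X^2$.

*A formula for the other points.* We bound the remaining two contributions in expectation over $A$, without conditioning on $\mathcal E$. Fix $B$ and $B'$, and let $D=B\cap B'$ and $d=|D|$. Suppose both sets are regular, since otherwise they contribute nothing.

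Set $u_i=u_i^B$ for $i\in B$, and let $u_i$ be uniform in $\mathbb T$ for $i\in B'\setminus B$. Choose $w$ uniformly among the $|\det A_{B'}|$ solutions of

$$a_i\cdot w+u_i=u_i^{B'}\qquad(i\in B').\tag{4}$$

Then $w$ lies in the coset $\Gamma_t=\{w:A_Dw=t\}$, where $t=(u_i^{B'}-u_i^B)_{i\in D}\in\{0,\pm s\}^D$. Its distribution is invariant under the group $\Gamma_0$, so it is uniform on this coset.

Let $J(w)$ be the indicator of the $2(n-d)$ conditions

$$u_i^B+a_i\cdot w\in(0,s)\ \ (i\in B\setminus B'),\qquad u_i^{B'}-a_i\cdot w\in(0,s)\ \ (i\in B'\setminus B).$$

For $i\notin B\cup B'$, both $u_i$ and $u_i+a_i\cdot w$ must lie in $(0,s)$. Integration over $u_i$ gives the factor $\kappa(a_i\cdot w)$, where $\kappa(x)=\max(s-\|x\|,0)$. Put $\Phi(w)=\mathbb E_a\kappa(a\cdot w)$ and average over the rows outside $B\cup B'$. The contribution of $B$, $B'$ and the points of a set $\Omega\subseteq\mathbb T^n$ to (3) becomes

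$$|\det A_B|\,|\det A_{B'}|\ \mathbb E_w\bigl[1_\Omega(w)\,J(w)\,\Phi(w)^{m-2n+d}\bigr].\tag{5}$$

*Resonant points.* Since $\kappa(x)\le s(1-2\|x\|)$, these points satisfy $\Phi(w)\le s(1-2\rho)$.

We count the resonant solutions of (4) for fixed $u$. For each of them there is a $k\le L$ such that $kw$ has a representative $y\in\mathbb R^n$ with $|y|\le\log n$. For fixed $k$, the points $A_{B'}y$ lie in one translate of $\mathbb Z^n$, so the open unit cubes centered at them are disjoint. These cubes lie in the image of the ball of radius 2 in $\mathbb R^{2n}$ under the matrix $R=[(\log n)A_{B'},\ \sqrt n\,I]$. The trace of $RR^{\top}$ is at most $2n^2\log^2n$, and so $\det(RR^{\top})\le(2n\log^2n)^n$. The image therefore has volume at most $(O(\log n))^n$. Each $y$ arises from at most $k^n$ points $w$. Altogether (4) has at most $2^{O(n\log\log n)}$ resonant solutions.

This number bounds $|\det A_{B'}|\Pr_w[w\text{ is resonant}]$. We sum (5) over $B$ and $B'$ and use $\binom mn=2^{O(n\log\log n)}$. The expected contribution is at most

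$$\Lambda\,2^{O(n\log\log n)}(1-2\rho)^{m-2n}\le2^{O(n\log\log n)}e^{-\rho m}.$$

The implied constants here do not depend on $C_1$. Since $\rho m\ge\frac12C_1n\log\log n$, we can fix $C_1$ so that the bound is at most 1.

*Generic points.* The function $\kappa$ has mean $s^2$, and for $k\neq0$ its $k$th Fourier coefficient is $\sin^2(\pi ks)/(\pi k)^2$. By (1), generic points satisfy

$$\Phi(w)\le s^2+e^{-\log^2n}+1/L=s^2(1+O(1/L)).$$

Consequently $\Phi(w)^{m-2n+d}\le2^{O(\eta)}s^{2(m-n)}4^{n-d}$. Let $V(B,B')$ be the expectation over $A$ of $\mathbb E_wJ(w)$, counted as zero unless both sets are regular. By (5), the expected contribution of generic points is at most

$$2^{O(\eta)}\Lambda^2\ \mathbb E_{B,B'}\bigl[4^{n-d}\,V(B,B')\bigr],\tag{6}$$

where $B$ and $B'$ are now independent random sets of size $n$.

We claim that $4^{n-d}V(B,B')\le2^{O(\eta)}4^d$. For $d>n/2$ this is clear from $V\le1$. For $d\le n/2$ condition on $A_D$, which we may assume to have rank $d$. Choose $d$ linearly independent columns of $A_D$. The projection of $\Gamma_0$ onto the other $n-d$ coordinates is a surjective homomorphism. So these coordinates are independent and uniform on every coset $\Gamma_t$.

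The event $J(w)=1$ confines each of the $2(n-d)$ values $a_i\cdot w$ to one of $I_+$ and $I_-$, and which one depends only on $A$. We apply Lemma 5 for each of the $3^d$ possible values of $t$ and add the results. This gives $V(B,B')\le3^d\,4^{-(n-d)}2^{O(\eta)}$ and proves the claim.

A given set of $j$ indices lies in $B'$ with probability at most $(n/m)^j$. Hence

$$\mathbb E\,4^d\le\sum_j\binom nj3^j(n/m)^j=(1+3n/m)^n=2^{O(n/\log n)},$$

and (6) is at most $2^{O(\eta)}$.

By Markov's inequality and the bound for near points, $\int X^2\le2^{O(\eta)}$ holds with high probability. By the Cauchy-Schwarz inequality, the measure of $Y$ is then at least $(\int X)^2/\int X^2\ge2^{-O(\eta)}$. □

We complete the covering over a finite field, as Ordentlich et al. (2022) do for lattice coverings. The second half of the proof is the squaring argument of Rogers (1959). What matters for us is that each additional column gains a number of bits proportional to $\log n$.

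**Lemma 7.** *Let $m\le n^2$, let $p$ be a prime with $n^{1/8}\le p\le2n^{1/8}$, and let $S\subseteq\mathbb F_p^m$ have density $\mu\ge2^{-t}$. If $V$ is spanned by at least $9t/\log n+2\sqrt n$ random vectors from $\{0,1\}^m$, then $S+V=\mathbb F_p^m$ with high probability, uniformly in $S$.*

*Proof.* Let $V_1$ be the span of the first $k_1=\lceil9t/\log n+\sqrt n\rceil$ vectors. Let $f(x)$ be the density of $S$ in $x+V_1$. Then $f$ has mean $\mu$. Its variance is the sum of $|\widehat{1_S}(\xi)|^2$ over the nonzero $\xi$ orthogonal to $V_1$. These Fourier coefficients have modulus at most $\mu$, and the sum of all their squared moduli is $\mu$.

A random $0/1$ vector is orthogonal to a given $\xi\ne0$ with probability at most $1/2$. If $\xi$ has more than $p^3$ nonzero entries, expansion in characters improves this to

$$1/p+\cos(\pi/p)^{p^3}\le2/p\le n^{-1/9}.$$

There are at most $(mp)^{p^3}$ other vectors $\xi$. Therefore

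$$\mathbb E\bigl[\operatorname{Var}(f)/\mu^2\bigr]\le(mp)^{p^3}2^{-k_1}+2^tn^{-k_1/9}\le n^{-2}.$$

Since $f$ vanishes outside $S+V_1$, the complement of $S+V_1$ has density at most $1/n$ with probability at least $1-1/n$.

Divide the remaining vectors into groups of $\ell=\lceil\log(pm)\rceil$. From a group $y_0,\dots,y_{\ell-1}$ form $v=\sum_j2^jy_j$. The coordinates of $v$ are independent and take each residue with probability at most $(1+1/m)/p$. So $v$ takes each value with probability at most $e\,p^{-m}$.

Suppose the set $U$ not yet covered has density $\varepsilon\le1/n$. After $v$ is added to the span, the uncovered set lies in $U\cap(U+v)$, whose expected density is at most $e\varepsilon^2$. Its density is thus at most $\varepsilon^{3/2}$, except with probability $e/\sqrt n$. With high probability, $O(\log n)$ such rounds bring the density below $p^{-m}$, so that nothing is left uncovered. These rounds use only $O(\log^2n)$ vectors. □

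We can now show that random patterns are almost as good as the best possible ones.

**Theorem 8.** *There is a constant $C$ such that, for $m\le M(n)-C\eta$, with high probability $m$ random points of $\{-1,1\}^n$ are distinct and shattered by $\mathcal P_n$. Moreover, every dichotomy is induced with nonzero outputs.*

*Proof.* Let $k=\lceil C_2\eta/\log n\rceil$ for a large constant $C_2$. It suffices to consider $m=\lfloor M(n-k)\rfloor$, since this is $M(n)-O(\eta)$. Split the pattern matrix into $A_0$ with $n-k$ columns and $A_1$ with $k$ columns. Take $p$ as in Lemma 7, and let $s=\frac12-\frac2p$.

We apply Lemma 6 to $A_0$. With high probability it yields a set $Y$ of measure at least $2^{-t}$, where $t=O(\eta)$ with a constant independent of $C_2$. Let $S$ consist of those $g\in\mathbb F_p^m$ for which the box $g/p+[0,1/p)^m$ meets $Y$. Then $S$ has density at least $2^{-t}$, and for each $g\in S$ there is a $w$ with

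$$A_0w+g/p\in(-1/p,s]^m.\tag{7}$$

If $C_2$ is large enough, Lemma 7 gives $S+A_1\mathbb F_p^k=\mathbb F_p^m$ with high probability.

Given a dichotomy, put $\alpha_i=-1/4$ if the $i$th label is 1, and $\alpha_i=1/4$ otherwise. Choose $y\in\mathbb F_p^m$ with $-y_i/p\in[\alpha_i+1/p,\alpha_i+2/p)$ modulo 1. There are $g\in S$ and $v\in\mathbb F_p^k$ with $g=y+A_1v$. For $w$ as in (7), the $i$th coordinate of $A_0w+A_1(v/p)$ lies in $(\alpha_i,\alpha_i+\frac12)$ modulo 1. On this interval $\cos(2\pi x)$ is nonzero and has the required sign. So the product unit with weights $(2w,2v/p)$ induces the dichotomy. □

Together with Corollary 3, this settles the case of a single unit.

**Corollary 9.** *The VC dimension and the capacity of each of $\mathcal P_n$ and $\mathcal Q_n$ are*

$$\tfrac12\,n\log n+n\log\log n-\bigl(1-\tfrac12\log e\bigr)n+O\Bigl(\frac{n(\log\log n)^3}{\log n}\Bigr).$$

In the standard architecture every hidden unit can contribute this amount, because the magnitudes of the inputs can be used to select a unit.

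**Corollary 10.** *For every $h$, the fully connected network with $n$ inputs and one hidden layer of $h$ product units has VC dimension at least $h(M(n)-O(\eta))$ on $\mathbb R^n$.*

*Proof.* Let $S\subseteq\{-1,1\}^{n-2}$ be a shattered set of size $M(n)-O(\eta)$ from Theorem 8. Consider the points $(x,e^j,e)$ with $x\in S$ and $1\le j\le h$. Given a dichotomy, let $w^l$ induce its restriction to the points with $j=l$, with nonzero outputs. Give hidden unit $l$ the weights $(w^l,2Kl,-Kl^2)$. Its output is then $P_{w^l}(x)\,e^{K(j^2-(l-j)^2)}$. For large $K$, the sum of the hidden outputs has the sign of the term with $l=j$. □

On positive inputs, a network without summing units is equivalent to one product unit (Schmitt, 2000). Its VC dimension is then at most $n+1$, even with an adjustable threshold. With negative inputs this equivalence fails, and Corollary 4 is tight.

**Corollary 11.** *Let $2\le h\le n$. The fully connected network with $n$ inputs, one hidden layer of $h$ product units, and a product unit as output has VC dimension $\Theta(W\log W)$, where $W=h(n+1)$. This holds both on $\mathbb R^n$ and on $\{-1,1\}^n$.*

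*Proof.* Let $r=\lfloor h/2\rfloor$, and take a shattered set $S\subseteq\{-1,1\}^{n-r}$ of size $\Omega(n\log n)$ from Theorem 8. Form $r$ copies of $S$. In copy $j$, the $j$th of the remaining $r$ inputs is $-1$ and the others are $1$. Given a dichotomy, let $w^j$ induce its restriction to copy $j$, with nonzero outputs.

Assign two hidden units to copy $j$. Both have weights $w^j/2$ on the first $n-r$ inputs. On the $j$th remaining input they have weights $1/4$ and $-1/4$, respectively, and their other weights are zero. With $\theta=\pi\,a\cdot w^j/2$, the product of their outputs on copy $j$ is

$$\cos(\theta+\pi/4)\cos(\theta-\pi/4)=\tfrac12P_{w^j}(x).$$

On the other copies the product is $\cos^2\theta$, which is positive after a small perturbation of $w^j$. A leftover hidden unit gets zero weights. With all its weights equal to 1, the output unit multiplies the hidden outputs and so induces the dichotomy. Thus $r|S|=\Omega(W\log W)$ points are shattered. The upper bound is Corollary 4. □

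## 5 Conclusions

Product unit networks do not need positive inputs to have finite sample complexity. For a single unit, allowing negative inputs raises the VC dimension by a factor of about $\frac12\log n$. We have determined the resulting value up to $o(n)$ and shown that it is also the capacity for random patterns. The result is asymptotic, so it does not conflict with the figure $3n$ observed in small simulations, but it shows that no linear law holds in general.

Several questions remain. For a single unit with both arbitrary real inputs and an adjustable threshold, our bounds leave a gap between $M(n)-O(\eta)$ and $O(n^2)$. We do not know by how much the VC dimension and the capacity differ within the error term. Finally, Theorem 8 only proves that suitable weights exist. It is open whether an efficient algorithm can store a superlinear number of random patterns in one product unit.
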